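\documentclass[twocolumn,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\diag}{diag}
\newcommand{\ns}{\mathrm{ns}}
\newcommand{\af}{\mathrm{af}}

\begin{document}
\title{Minimum Area per Agent for Collision-Free Non-Uniform Scaling and Affine Maneuvers of Large Planar Formations of Discs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Non-uniform scaling lets two leaders squeeze a formation into a corridor. Agents have a physical size, however, and a tightly packed formation cannot be squeezed without collisions. This article determines how much room is needed. We consider $n$ discs of unit diameter in the plane, whose square footprint must become a rectangle of aspect ratio $k^2$, and minimize the peak footprint area over all nominal configurations and all maneuvers. The minimum is found to within $9\sqrt n$. With $\varphi$ the golden ratio, the area per agent under non-uniform scaling is $1$ for $\varphi\le k\le2$, $(k^2+k-1)/(k^2+1)$ for $2\le k\le\varphi^3$, and $\sqrt5/2$ for all larger $k$. A tilted square grid attains these values. For $k<\varphi$ the problem reduces to a minimization over one triangle. For affine maneuvers we obtain a closed form for every $k$, equal to $1$ when $k\ge\varphi$. For $k\ge\varphi^3$, every asymptotically optimal formation for non-uniform scaling is close to a golden lattice around almost every agent. Finally, given small initial errors and a large enough gain, a two-leader control law with a sensing range of five diameters scales this lattice without collisions, with an area per agent arbitrarily close to $\sqrt5/2$ for large teams.
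\end{abstract}

\section{Introduction}
A formation that enters a narrow passage has to become longer and thinner. Uniform scaling \cite{Lin2014} cannot do this. Affine formation control \cite{Lin2016,Zhao2018} can, with three leaders in the plane. He and Jing \cite{He2025} showed that two leaders suffice if the maneuvers are restricted to independent scalings along two fixed axes, and they later allowed agents and links to be added or removed \cite{He2026a,He2026b}.

The purpose of these maneuvers is to save space, so one would like to know how much space they need. In \cite{He2025}, collision avoidance is a constraint passed to a planner, and the scaling direction is chosen to avoid degeneracy. Planners such as \cite{Alonso2017,Quan2023} take the nominal shapes as given. This leaves three questions. How densely can a team be packed if it must still be able to scale? Which nominal formation and scaling direction are best? How much space is lost by giving up affine maneuvers?

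Without a maneuver, Thue's theorem gives the answer: discs of unit diameter need area $\sqrt3/2$ each \cite{FejesToth}. With a maneuver, the forbidden relative positions of two agents form a non-convex union of ellipses. For non-convex regions the densest point set need not be a lattice \cite{Wolff1962}, so optimizing over grids is not enough.

The closest earlier result concerns the limiting case in which \emph{all} area-preserving scalings must be safe. The forbidden region is then bounded by hyperbolas. Von Wolff \cite{Wolff1964} proved that no point set is denser than the best lattice for this region; see also \cite{Smith1951,Dauenhauer}. That gives the constant $\sqrt5/2$, which is therefore not new. Bounded parts of unbounded regions were studied for lattices by Mahler \cite{Mahler1946}. Lattices that stay dense under deformation are also familiar from phyllotaxis \cite{Mughal2017,Graiff2021}. To our knowledge, the optimum over arbitrary point sets was not known as a function of the amount of compression, either for scalings or for affine maneuvers.

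Our contributions are the following. All of them concern equal discs in the plane.
\begin{enumerate}
\item We determine the minimum area per agent for non-uniform scaling, in closed form for ratios $k\ge\varphi$ and as a one-triangle minimum for smaller ratios (Theorem~\ref{thm:ns}). It stops growing exactly at $k=\varphi^3\approx4.24$.
\item We solve the same problem for affine maneuvers (Theorem~\ref{thm:af}). For large teams, the two-leader restriction costs nothing when $\varphi\le k\le2$, and it costs the factor $\sqrt5/2\approx1.118$ when $k\ge\varphi^3$.
\item For non-uniform scaling with $k\ge\varphi^3$, we prove that the local structure of an asymptotically optimal formation is forced (Theorem~\ref{thm:unique}).
\item We show that no short sensing link survives a large compression at constant area. We then give a two-leader law with changing neighbors and constant range, which is collision-free for small initial errors and large gain (Theorem~\ref{thm:control}).
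\end{enumerate}

Section~\ref{sec:pre} collects facts on triangles, and Section~\ref{sec:prob} states the problem. Section~\ref{sec:area} computes the minimum area, and Section~\ref{sec:control} treats control. Sections~\ref{sec:ex}--\ref{sec:con} contain an example, the limitations, and the conclusion. The longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
We write $\varphi=(1+\sqrt5)/2$ and $t_+=\max(t,0)$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $R(\theta)$ is the rotation by $\theta$. For $v=(x,y)$, put
\[
l(v)=x^2+y^2,\quad Q(v)=2xy,\quad M(v)=|x^2-y^2|,
\]
so that $l^2=Q^2+M^2$. For $k\ge1$, put
\[
C=(k+k^{-1})/2,\qquad S=(k-k^{-1})/2,
\]
so that $C^2=1+S^2$. The determinant of a lattice is its area per point.

\subsection{Triangles and Triangulations}
For a non-degenerate triangle, $l_1,l_2,l_3$ denote the \emph{squared} side lengths, $\vartheta_1,\vartheta_2,\vartheta_3$ the opposite angles, and $D$ \emph{twice} the area. Heron's formula and the law of cosines read
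\begin{equation}\label{eq:heron}
4D^2=\Big(\sum_i l_i\Big)^2-2\sum_i l_i^2,\quad
\cot\vartheta_i=\frac{\sum_jl_j-2l_i}{2D}.
\end{equation}
Hence $D=\frac12\sum_il_i\cot\vartheta_i$. Given a function $g$, the \emph{score} of the triangle is
\[
F_g=\tfrac12\sum_i g(l_i)\cot\vartheta_i .
\]

\begin{lemma}\label{lem:delaunay}
Let $g(l)\le l$ for all $l$. Consider a periodic planar set with $n$ points per cell and cell area $\mathcal A$. It has a periodic Delaunay triangulation with $2n$ triangles per cell, and their scores sum to at most $2\mathcal A$. In particular, if every score is at least $a$, then $\mathcal A\ge an$.
\end{lemma}
\begin{proof}
Triangulate the Delaunay polygons periodically. Summing angles gives the number of triangles. The two angles $\vartheta,\vartheta'$ opposite a Delaunay edge satisfy $\vartheta+\vartheta'\le\pi$, so $\cot\vartheta+\cot\vartheta'\ge0$. Summing over one period,
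\[
2\mathcal A-\sum F_g=\tfrac12\sum_{\text{edges}}(l-g(l))(\cot\vartheta+\cot\vartheta')\ge0.\qedhere
\]
\end{proof}
Both the sign of the cotangent weights \cite{Bobenko2007} and the idea of redistributing area among triangles (see, e.g., \cite{Fernique2020}) are standard. The work below lies in finding functions $g$ for which the bound is sharp.

\section{Problem Formulation}\label{sec:prob}
\subsection{Maneuvers and Footprints}
There are $n\ge2$ agents, each an open disc of unit diameter. The coordinate axes are taken along the scaling axes. A nominal configuration is an arbitrary set of points $\tilde p_1,\dots,\tilde p_n\in[0,1]^2$. The target positions are $A(t)\tilde p_i+\tau(t)$, where $\tau$ is a translation.

\begin{definition}[Maneuver]\label{def:man}
An \emph{affine maneuver of ratio $k\ge1$} is a continuous path $A:[0,1]\to\mathbb R^{2\times2}$ with $\det A(t)>0$ and
\[
A(0)=c_0I_2,\quad A(1)=c_1\diag(k,k^{-1}),\quad c_0,c_1>0.
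\]
It is a \emph{non-uniform scaling} if every $A(t)$ is diagonal. It is \emph{collision-free} if $\|A(t)(\tilde p_i-\tilde p_j)\|\ge1$ for all $t$ and $i\ne j$. Its \emph{footprint} is $A(t)[0,1]^2+\tau(t)$, and its \emph{peak area} is $\Omega=\max_t\det A(t)$.
\end{definition}
Multiplying $A(t)$ by $\sqrt{\Omega/\det A(t)}\ge1$ creates no collision and preserves the peak area. We may therefore assume that the area is constant. The footprint then becomes $k$ times narrower and $k$ times longer.

\subsection{Problem Statement}
\begin{problem}\label{prob}
Find the infimum $\Omega_\ns(n,k)$ of the peak area over all nominal configurations and all collision-free non-uniform scalings of ratio $k$. Find the corresponding infimum $\Omega_\af(n,k)$ for affine maneuvers.
\end{problem}
No sensing graph or controller appears in Problem~\ref{prob}, so its lower bounds hold whatever is used to track the targets.

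\subsection{Admissible Sets}
It is convenient to look at a scaling from its midpoint.
\begin{definition}[Admissibility]
A vector $(x,y)$ is \emph{$k$-admissible} if $\mu x^2+\mu^{-1}y^2\ge1$ for all $\mu\in[k^{-1},k]$. A point set, or a triangle, is $k$-admissible if all differences of its distinct points, or vertices, are.
\end{definition}
Every vector with $l\ge k$ or $|Q|\ge1$ is $k$-admissible.

\begin{lemma}\label{lem:reduce}
(a) If there is a $k$-admissible lattice of determinant $a$, then $\Omega_\ns(n,k)\le an$.

(b) Take a collision-free non-uniform scaling with ratio $k\ge k_0\ge1$ and peak area $\Omega$. The points
\begin{equation}\label{eq:mid}
\sqrt\Omega\,\diag(k_0^{1/2},k_0^{-1/2})\,\tilde p_i
\end{equation}
form one cell of a periodic $k_0$-admissible set with cell area at most $(\sqrt\Omega+k_0)^2$.
\end{lemma}
\begin{proof}
The matrices $\sqrt\Omega\diag(\lambda,\lambda^{-1})$, $1\le\lambda\le k_0$, cause no collision exactly when \eqref{eq:mid} is $k_0$-admissible, as one sees by setting $\mu=\lambda^2/k_0$.

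For (a), take $k_0=k$ and $\Omega=an$. A random translate of the lattice has on average $n$ points in a rectangle of area $an$, so some translate has at least $n$.

For (b), the constant-area maneuver passes through all the matrices above. Repeat the $\sqrt{\Omega k_0}\times\sqrt{\Omega/k_0}$ rectangle containing \eqref{eq:mid}, leaving gaps $\sqrt{k_0}$ in both directions. Differences between distinct copies have $l\ge k_0$. The cell area is $(\sqrt\Omega+1)(\sqrt\Omega+k_0)$.
\end{proof}
For $k_0\le\varphi^3$ and $a\le\sqrt5/2$ we have $2k_0\sqrt a<9$, and hence
\begin{equation}\label{eq:nine}
(\sqrt\Omega+k_0)^2\ge an\ \Rightarrow\ \Omega\ge an-9\sqrt n .
\end{equation}

\begin{lemma}\label{lem:adm}
Let $k>1$. A vector is $k$-admissible if and only if $l\ge1$ and
\begin{equation}\label{eq:adm}
Q^2\ge1-(l-C)_+^2/S^2 .
\end{equation}
Every $k$-admissible vector satisfies $M\le(Cl-1)/S$.
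\end{lemma}
\begin{proof}
With $\mu=e^{\pm t}$, admissibility says that $l\ge1$ and $M\le(l\cosh t-1)/\sinh t$ for $0<t\le\log k$. The endpoint gives the last claim. The derivative of the right side has the sign of $\cosh t-l$. Its infimum is thus $\sqrt{l^2-1}$ if $l\le C$, and $(Cl-1)/S$ otherwise. Substituting $M^2=l^2-Q^2$ gives \eqref{eq:adm}.
\end{proof}

\section{Minimum Area and Optimal Formations}\label{sec:area}
\subsection{Affine Maneuvers}
We first show that a set with less than unit area per point contains a small triangle, and that such a triangle locks the whole formation.

\begin{lemma}\label{lem:cap}
Let $g(l)=\min(l,2)$, and consider a triangle with $1\le l_1\le l_2\le l_3$. If $l_3\le2$, then $F_g=D$. Otherwise $F_g\ge1$.
\end{lemma}
\begin{proof}
The first claim is immediate. For the second, $\vartheta_1$ and $\vartheta_2$ are acute, so convexity of the cotangent gives
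\begin{align*}
2F_g&\ge\cot\vartheta_1+\cot\vartheta_2+2\cot\vartheta_3\\
&\ge2\tan(\vartheta_3/2)+2\cot\vartheta_3=2/\sin\vartheta_3.\qedhere
\end{align*}
\end{proof}

Define $\psi(D)=(1-2\sqrt{1-D^2})/D$. The substitution $D=\sin\vartheta$ shows that $\psi$ increases strictly from $0$ to $1$ on $[\sqrt3/2,1]$.

\begin{lemma}[Locking]\label{lem:lock}
Let a triangle with $1\le l_i\le2$ and $D<1$ be moved by a continuous path $B(t)$ with $B(0)=I_2$ and $\det B(t)=1$. Suppose that no side becomes shorter than $1$. Then $D\ge\sqrt3/2$, the triangle stays acute, and
\[
\|B(t)\|-\|B(t)\|^{-1}\le\psi(D)<1\quad\text{for all }t.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lock}.
\end{proof}

\begin{theorem}\label{thm:af}
For all $n\ge2$ and $k\ge1$,
\[
a_\af(k)\,n-9\sqrt n\le\Omega_\af(n,k)\le a_\af(k)\,n,
\]
where
\[
a_\af(k)=\begin{cases}
\dfrac{S+\sqrt{4S^2+3}}{2C^2},&1\le k\le\varphi,\\[2mm]
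1,&k\ge\varphi.
\end{cases}
\]
\end{theorem}
\begin{proof}
Let $k_0=\min(k,\varphi)$ and $a=a_\af(k)$. Solving a quadratic equation shows that $\psi(a)=k_0-k_0^{-1}$.

\emph{Lower bound.} Put $B=A/\sqrt{\det A}$, and stop at the first time when $\|B\|=k_0$. Repeat the square containing the points $\sqrt\Omega\,\tilde p_i$ periodically, with gaps $k_0$. Since $\|Bv\|\ge\|v\|/k_0$, the periodic set moves under $B$ without collisions. By Lemmas~\ref{lem:cap} and~\ref{lem:lock}, each triangle of its initial Delaunay triangulation either has $F_g\ge1$, or has $F_g=D$ with $\psi(D)\ge\psi(a)$. In both cases $F_g\ge a$. Now apply Lemma~\ref{lem:delaunay} and \eqref{eq:nine}.

\emph{Upper bound.} Put $u_0=\sqrt{1-a^2}$. The lattice generated by $(1,0)$ and $(u,a)$ has minimum distance $1$ for $u_0\le u\le1-u_0$, and for every $u$ if $a=1$. Increasing $u$ from $u_0$ is a shear $B$ with $\|B\|-\|B\|^{-1}=(u-u_0)/a$, so it reaches $\|B\|=k$.

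Write the final shear as $U\diag(k,k^{-1})V$ with rotations $U,V$, and let $O(t)$ be a path of rotations from $V$ to $U^\top$. Then $O(t)B(t)V^\top$ joins $I_2$ to $\diag(k,k^{-1})$. It causes no collision in the initial lattice rotated by $V$. Some translate of that lattice has $n$ points in a square of area $an$.
\end{proof}

\subsection{Non-Uniform Scaling}
For $1\le k\le2$, let $\Delta(k)$ be the minimum of $D$ over the $k$-admissible triangles with all $l_i\le2$. These form a compact family up to translation. It contains the right triangle with legs $(1,\pm1)/\sqrt2$, so $\Delta(k)\le1$. For $a\ge1$, define the tilted square grid
\[
\Lambda_a=\sqrt a\,R(\theta_a)\mathbb Z^2,\qquad\theta_a=\tfrac12\arcsin(1/a).
\]
We write $\Lambda_*=\Lambda_{\sqrt5/2}$. Its tilt is $\arctan(1/\varphi)$. The main result is the following.

\begin{theorem}\label{thm:ns}
For all $n\ge2$ and $k\ge1$,
\[
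a_\ns(k)\,n-9\sqrt n\le\Omega_\ns(n,k)\le a_\ns(k)\,n,
\]
where
\[
a_\ns(k)=\begin{cases}
\Delta(k),&1\le k\le\varphi,\\
1,&\varphi\le k\le2,\\[1mm]
\dfrac{k^2+k-1}{k^2+1},&2\le k\le\varphi^3,\\[2mm]
\sqrt5/2,&k\ge\varphi^3.
\end{cases}
\]
The upper bound is realized by part of a lattice. For $k\ge\varphi$, this lattice can be taken to be $\Lambda_{a_\ns(k)}$ at the midpoint of the maneuver.
\end{theorem}

For $k>2$ we need a different score. Admissible obtuse triangles can have arbitrarily small area, and their deficit must be paid by their neighbors. Every triangle of the optimal grid is a right triangle, so the payment has to be accurate just where obtuseness begins. A score with a jump at the diagonal length of that grid achieves this.

\begin{lemma}[Triangle Score]\label{lem:score}
Let $2\le k\le\varphi^3$ and $a=(k^2+k-1)/(k^2+1)$, and put
\[
g(l)=\begin{cases}l,&l\le2a,\\ 2a-4/5,&l>2a.\end{cases}
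\]
Then every $k$-admissible triangle has $F_g\ge a$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:score}.
\end{proof}

In this range of $k$ we have $3/4\le S\le2$ and $5/4\le C\le\sqrt5$. Direct calculation gives
\begin{equation}\label{eq:const}
\begin{gathered}
a=\frac{1+2S}{2C},\qquad2a-C=\frac{S(2-S)}{C}\ge0,\\
1-\frac{(2a-C)^2}{S^2}=\frac{4S-3}{C^2}=4(a^2-1).
\end{gathered}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:ns}]
\emph{Case $k\ge2$.} Put $a=a_\ns(k)$. The lower bound follows from Lemma~\ref{lem:reduce}(b) with $k_0=\min(k,\varphi^3)$, Lemmas~\ref{lem:score} and~\ref{lem:delaunay}, and \eqref{eq:nine}.

For the upper bound, we check that $\Lambda_a$ is $k$-admissible. Its vector with integer coordinates $(i,j)\ne(0,0)$ has
\[
l=a(i^2+j^2),\qquad Q=i^2-j^2+2\sqrt{a^2-1}\,ij .
\]
If $k\ge\varphi^3$, then $Q=i^2+ij-j^2$ is a non-zero integer. Now let $k\le\varphi^3$. Vectors with $ij=0$ have $|Q|\ge1$. Those with $|i|=|j|=1$ satisfy \eqref{eq:adm} with equality, by \eqref{eq:const}. All others have $l\ge5>k$.

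\emph{Case $k\le2$.} With the function $g$ of Lemma~\ref{lem:cap}, every $k$-admissible triangle scores at least $\Delta(k)$. This gives the lower bound $\Delta(k)n-9\sqrt n$ as before.

If $\Delta(k)=1$, the grid $\Lambda_1$ gives the upper bound. Otherwise take a minimizing triangle, with sides $e_1+e_2+e_3=0$. By Lemma~\ref{lem:lock}, it stays acute throughout the scaling. For an acute triangle and integers $m_1,m_2,m_3$, not all equal,
\[
\Big\|\sum_im_ie_i\Big\|^2=\sum_{i<j}|e_i^\top e_j|(m_i-m_j)^2\ge\min_i\|e_i\|^2,
\]
because some $m_i$ differs from both others. The lattice generated by the sides is therefore $k$-admissible, and its determinant is $\Delta(k)$.

Finally, $\Omega_\ns\ge\Omega_\af$, so Theorem~\ref{thm:af} forces $\Delta(k)=1$ for $\varphi\le k\le2$.
\end{proof}

\begin{remark}
Both theorems describe a sharp transition. If the area per agent stays below $\sqrt5/2$ by a fixed margin, no large formation can be scaled by the ratio $\varphi^3$. At $\sqrt5/2$, one lattice can be scaled by every ratio. For affine maneuvers the corresponding numbers are $1$ and $\varphi$. The critical packing densities are $\pi/(2\sqrt5)$ and $\pi/4$.
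\end{remark}

\subsection{Structure of Optimal Formations}
A \emph{golden lattice} is an image of $\Lambda_*$ under a diagonal matrix of determinant $\pm1$. Two sets are \emph{$(r,\eta)$-close} if each point of either set with norm at most $r$ lies within $\eta$ of the other set.

\begin{theorem}\label{thm:unique}
For each $n$, take a collision-free non-uniform scaling of $n$ agents, with ratio at least $\varphi^3$ and peak area $\Omega_n$. Put $P_n=\{\sqrt{\Omega_n}\,\tilde p_i\}$, and suppose that $\Omega_n/n\to\sqrt5/2$. Then, for any fixed $r,\eta>0$ and all but $o(n)$ points $p\in P_n$, the set $P_n-p$ is $(r,\eta)$-close to a golden lattice, which may depend on $p$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:unique}.
\end{proof}

\section{Formation Maneuver Control}\label{sec:control}
\subsection{Fixed Sensing Graphs}
Distinct points of $\Lambda_*$ differ in both coordinates. The position part of the non-degeneracy assumptions in \cite{He2025} is therefore satisfied. However, any fixed sensing graph needs a growing range.

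\begin{lemma}\label{lem:fixed}
In a collision-free non-uniform scaling of ratio $k$ and constant area, every pair of agents is at distance at least $\sqrt{(k+k^{-1})/2}$ at the start or at the end.
\end{lemma}
\begin{proof}
If the squared distance is $l\ge1$ at the midpoint, then the squared distances at the two ends sum to $(k+k^{-1})l$.
\end{proof}

\subsection{A Control Law with Constant Range}
In this subsection the nominal points are not normalized to the unit square. Choose $(X,Y)\in\Lambda_*$ with $X,Y>0$. Let $\tilde p_i=(\tilde x_i,\tilde y_i)$, $i=1,\dots,n$, be all the points of $\Lambda_*$ in $[0,X]\times[0,Y]$. The leaders are $\tilde p_1=(0,0)$ and $\tilde p_2=(X,Y)$. The targets are
\[
p_i^*(t)=\diag(s_x(t),s_y(t))\,\tilde p_i+\tau(t),\qquad t\ge0,
\]
with $s_x,s_y>0$ and $\tau$ continuously differentiable.

\begin{assumption}\label{ass}
For some $0<\eta\le1/40$ and all $t$,
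\[
1+2\eta\le\sqrt{s_xs_y}\le1.05,\qquad s_xX\ge2,\quad s_yY\ge2.
\]
\end{assumption}
The footprint may thus range from a square to a strip of width $2$, which is a ratio of order $\sqrt n$.

The leaders move on their targets. The followers are single integrators with positions $p_i=(x_i,y_i)$. They know the axes, and they measure the relative positions of the agents within distance $5$. They can identify these agents, and hence know their nominal positions. They receive no messages and do not know $s_x,s_y,\tau$.

For a triple $T=\{i,j,h\}$, let $b_T^x\in\mathbb R^n$ be a unit vector supported on $T$ whose entries at $i,j,h$ are proportional to
\[
\tilde x_j-\tilde x_h,\qquad\tilde x_h-\tilde x_i,\qquad\tilde x_i-\tilde x_j .
\]
Define $b_T^y$ in the same way. These vectors express the matrix-valued constraint of \cite{He2025}. Let $d_T$ be the largest current distance within $T$, and put $\omega_T=\min\{1,2(5-d_T)_+\}$. With a gain $K>0$ and stacked coordinates $x,y\in\mathbb R^n$, follower $i$ applies
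\begin{equation}\label{eq:law}
\begin{aligned}
\dot x_i&=-K\sum_{T\ni i}\omega_T\,(b_T^x)_i\,(b_T^x)^\top x,\\
\dot y_i&=-K\sum_{T\ni i}\omega_T\,(b_T^y)_i\,(b_T^y)^\top y.
\end{aligned}
\end{equation}
The entries of each $b_T$ sum to zero, so only the stated measurements are used. Building a Laplacian from positive semidefinite blocks of triples follows \cite{He2026a,He2026b}. Here the blocks are switched by distance. The point to prove is that the golden lattice always keeps enough well-conditioned triples in range.

\begin{theorem}\label{thm:control}
Let Assumption~\ref{ass} hold. Put $\zeta=p-p^*$ and $\lambda=K/(1600n^4)$. Suppose that $\|\zeta(0)\|\le\eta$ and $\|\dot p^*(t)\|\le\lambda\eta$ for all $t$. Then, under \eqref{eq:law},
\begin{equation}\label{eq:iss}
\|\zeta(t)\|\le e^{-\lambda t}\|\zeta(0)\|+\int_0^te^{-\lambda(t-u)}\|\dot p^*(u)\|\,du\le\eta
\end{equation}
for all $t\ge0$, and no collision occurs. If $\sqrt{s_xs_y}=1+2\eta$, the target footprint area per agent tends to $(1+2\eta)^2\sqrt5/2$ as $XY\to\infty$.
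\end{theorem}
\begin{proof}
See Appendix~\ref{app:control}.
\end{proof}
In particular, the error decays exponentially once the leaders stop.

\section{A Design Example}\label{sec:ex}
Table~\ref{tab} evaluates the formulas. Its last column refers to a rectangular grid aligned with the scaling axes. Both spacings of such a grid must be at least $\sqrt k$ at the midpoint, so it needs area $k$ per agent.

Suppose that $10^4$ agents must become three times narrower. The aligned grid needs an area of about $30000$. A square grid with spacing $\sqrt{1.1}$ and tilt $32.7^\circ$ at the midpoint needs $11000$. By Theorem~\ref{thm:ns}, no formation can perform this scaling with less than $10100$.

\begin{table}[t]
\centering
\caption{Area per agent and tilt of the optimal grid}\label{tab}
\begin{tabular}{ccccc}
\hline
$k$&$a_\af$&$a_\ns$&tilt&aligned grid\\
\hline
$1$&$0.866$&$0.866$&(hexagonal)&$1$\\
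$2$&$1$&$1$&$45^\circ$&$2$\\
$3$&$1$&$1.1$&$32.7^\circ$&$3$\\
$\varphi^3$&$1$&$1.118$&$31.7^\circ$&$4.24$\\
$50$&$1$&$1.118$&$31.7^\circ$&$50$\\
\hline
\end{tabular}
\end{table}

\section{Discussions for Practical Scenarios}
\subsection{Scope of the Area Bounds}
Space is measured by the area of the footprint in Definition~\ref{def:man}, and one linear map moves all the agents. Motions in which agents rearrange individually are not covered. During an affine maneuver the footprint may rotate and shear, which particular obstacles may forbid. The term $9\sqrt n$ makes the lower bounds informative only for large teams, while the constructions are valid for every $n$.

\subsection{Scope of the Controller}
Theorem~\ref{thm:control} assumes that the team starts near its target, shares an orientation, and senses without occlusion. A follower uses a bounded number of neighbors, but more than the two used in \cite{He2025}. The gain condition is polynomial in $n$, and neither it nor the range has been optimized.

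\section{Conclusion}\label{sec:con}
A large team of discs of unit diameter needs area $\sqrt3/2$ per agent to stand still, area $1$ to be compressed without limit by affine maneuvers, and area $\sqrt5/2$ to be compressed without limit by non-uniform scaling. We have determined the trade-off for finite compressions, and shown that the last two values are already necessary at the ratios $\varphi$ and $\varphi^3$. The optimal formation for large scalings is locally a golden lattice, and two leaders can steer it with constant sensing range. The corresponding constants in three dimensions are left open.

\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:lock}}\label{app:lock}
Write $l_i=1+u_i$ with $u_i\ge0$, and let $s=u_1+u_2+u_3$. The value of $D$ is constant in time, and \eqref{eq:heron} gives
\[
4D^2=3+2s+s^2-2\sum_iu_i^2 .
\]
Initially $u_i\le1$, so $4>4D^2\ge3+s^2$. Thus $D\ge\sqrt3/2$, and $s<1$ at the start. At all times $\sum u_i^2\le s^2$, so $(1-s)^2\ge4(1-D^2)>0$. By continuity,
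\[
s\le s_0:=1-2\sqrt{1-D^2}<1
\]
throughout. Hence $1\le l_i<2$, and the triangle is acute.

Let $e_i$ be the initial sides. Then
\[
\sum_i\cot\vartheta_i\,e_ie_i^\top=DI_2 .
\]
Indeed, let $h$ be the height over $e_3$. On the unit normal of $e_3$, the quadratic form on the left equals $h^2(\cot\vartheta_1+\cot\vartheta_2)=h\|e_3\|=D$. The same holds for the other two normals, and three directions determine a quadratic form.

Let primes denote values at time $t$, and put $b=\|B(t)\|$. Multiply the identity by $B^\top B$, take the trace, and use \eqref{eq:heron}:
\begin{align*}
2D^2(b^2+b^{-2})&=\Big(\sum l_i\Big)\Big(\sum l_i'\Big)-2\sum l_il_i'\\
&=3+s+s'+ss'-2\sum u_iu_i'\\
&\le3+2s_0+s_0^2=4D^2+2s_0^2 .
\end{align*}
Therefore $b-b^{-1}\le s_0/D=\psi(D)$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:score}}\label{app:score}
Put $f=2a-4/5$ and $F=F_g$. By \eqref{eq:const},
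\[
\frac{da}{dC}=\frac{2-S}{2SC^2}\in\Big[0,\frac8{15}\Big],
\]
and $a=1$ at $C=5/4$. Also $2a=2S/C+1/C$ and $1/C\le4/5$. Consequently
\begin{equation}\label{eq:range}
\begin{gathered}
1\le a\le\sqrt5/2<1.1181,\qquad1.2\le f<1.44,\\
C\ge\tfrac54+\tfrac{15}8(a-1)\ge a+\tfrac14,\qquad fC/S\le2.
\end{gathered}
\end{equation}

Order the sides so that $l_1\le l_2\le l_3$. Orient them as $v$, $w$ and $e=v+w$, in this order. Define
\begin{gather*}
q=v^\top w=(l_3-l_1-l_2)/2,\qquad\kappa=v_xw_y+v_yw_x,\\
\alpha=|Q(v)|,\quad\beta=|Q(w)|,\quad\gamma=|Q(e)|,
\end{gather*}
and $d=|\alpha-\beta|/2$. Expanding in coordinates gives
\begin{equation}\label{eq:ids}
\begin{gathered}
D^2=l_1l_2-q^2=\kappa^2-Q(v)Q(w),\\
Q(e)=Q(v)+Q(w)+2\kappa,\qquad q^2\ge Q(v)Q(w),\\
l_2Q(v)+l_1Q(w)=2q\kappa .
\end{gathered}
\end{equation}

We record two consequences. Suppose that $q^2<\alpha\beta$. Then $Q(v)$ and $Q(w)$ have opposite signs, and $D^2=\kappa^2+\alpha\beta$. Eliminating $\kappa$ gives, up to an exchange of $\alpha$ and $\beta$,
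\begin{equation}\label{eq:five}
4D^2=(\gamma-\alpha)^2+\beta^2+2\beta(\alpha+\gamma).
\end{equation}
Suppose in addition that $\alpha,\beta\ge1$ and $D^2\le1.29$. Since $\alpha\beta\ge1+2d$, we get
\begin{equation}\label{eq:small}
|\kappa|\le0.54,\qquad d\le0.145 .
\end{equation}
Since $\gamma/2\le|\kappa|+d$, we also get
\begin{equation}\label{eq:key}
D^2-1-\gamma^2/4\ge d(2-2|\kappa|-d)\ge\tfrac34d .
\end{equation}

Call a side \emph{long} if its squared length exceeds $2a$. We distinguish four cases.

\smallskip
\emph{Case 0: no long side.} Here $F=D$. Suppose that $D<a$. We have $q\le a-1$. If $q<0$, then $|q|\le l_1/2$, so $3q^2\le l_1l_2-q^2=D^2$. In either case
\begin{equation}\label{eq:q}
q^2\le5/12 .
\end{equation}

First let $l_2\le C$. Then \eqref{eq:adm} gives $\alpha,\beta\ge1$, while \eqref{eq:adm} and \eqref{eq:const} give $\gamma^2\ge4(a^2-1)$. By \eqref{eq:key}, $D\ge a$, a contradiction.

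Now let $l_2>C$, and put $u=l_3-C$. Then $0<u\le2a-C<1$. Heron's expression decreases when we lower $l_1$ to $1$ and then $l_2$ to $C$. Hence
\[
4a^2>4D^2\ge4C-1+u(2-u).
\]
This forces $C<3/2$, so $a\le(1+\sqrt5)/3<1.08$. By \eqref{eq:range},
\[
u\le u(2-u)<(a-1)(4a-\tfrac72)<0.07 .
\]
Since $S\ge3/4$, inequality \eqref{eq:adm} yields $\alpha^2,\beta^2,\gamma^2>0.99$. By \eqref{eq:q} we may use \eqref{eq:five}. It gives $4D^2>4.95>4a^2$, again a contradiction.

\smallskip
\emph{Case 1: one long side.} Put
\[
L=\frac{l_3}2=a+\varepsilon,\quad m=\frac{l_1+l_2}2=L-q,\quad\delta=\frac{l_2-l_1}2 .
\]
Then $D^2=L^2-2Lq-\delta^2$. Since $\cot\vartheta_3=-q/D$, the score is $F=D+(L-f/2)q/D$. It follows that
\begin{equation}\label{eq:H}
\begin{gathered}
2D(F-a)=(D-a)^2+H,\\
H:=2a\varepsilon+\varepsilon^2-\delta^2-fq .
\end{gathered}
\end{equation}
It suffices to prove the following claim, in which $\varepsilon=0$ is allowed for later use:
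\begin{equation}\label{eq:claim}
l_2\le2a\le l_3\ \text{ and }\ H\le0\quad\Rightarrow\quad H=\varepsilon=0 .
\end{equation}

\emph{Step 1: localization.} Substituting $q=L-l_1-\delta$ gives
\[
H=\varepsilon(\varepsilon+0.8)+f(l_1-a)+\delta(f-\delta).
\]
Here $l_1\ge1$ and $0\le\delta\le a-1/2<f/2$. Thus $H\le0$ implies
\[
\varepsilon(\varepsilon+0.8)\le f(a-1)<0.171,\quad\delta(1-\delta/f)<0.12 .
\]
The last expression increases on $[0,f/2]$. So $\varepsilon<0.18$ and $\delta<0.14$. The two formulas for $H$ also give
\begin{equation}\label{eq:loc}
m\le a+\delta^2/f<1.135,\qquad-q\le\delta^2/f\le0.12\,\delta .
\end{equation}
Hence $l_2=m+\delta<a+1/4\le C$, and so $\alpha,\beta\ge1$. Moreover $q\le L-1<0.3$, so $q^2<\alpha\beta$, and $D^2\le m^2<1.29$. Therefore \eqref{eq:small} and \eqref{eq:key} apply.

\emph{Step 2: the long side.} Let $c=C/S\le5/3$. Lemma~\ref{lem:adm} and the relation $2Ca-1=2S$ give $M(e)/2\le1+c\varepsilon$. On the other hand, \eqref{eq:key} gives
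\[
M(e)^2/4=L^2-\gamma^2/4\ge1+2Lq+\delta^2+\tfrac34d .
\]
Together these yield
\[
2Lq+\delta^2+\tfrac34d\le c\varepsilon(2+c\varepsilon)\le2cL\varepsilon .
\]
Multiply by $f/(2L)$. This factor is at least $1/2$, because $f-L=a-0.8-\varepsilon>0$. Using $fc\le2$, we obtain
\[
fq+\tfrac12\delta^2+\tfrac38d\le2\varepsilon .
\]
In particular,
\begin{equation}\label{eq:Hlow}
q\le\tfrac53\varepsilon,\qquad H\ge\varepsilon^2-\tfrac12\delta^2+\tfrac38d .
\end{equation}

\emph{Step 3: the two short sides.} The last identity in \eqref{eq:ids} reads
\[
|m(\alpha-\beta)+\delta(\alpha+\beta)|=2|q\kappa| .
\]
As $\alpha+\beta\ge2$, the bounds \eqref{eq:small}, \eqref{eq:loc} and \eqref{eq:Hlow} give
\[
\delta\le|q\kappa|+md\le0.54\big(\tfrac53\varepsilon+0.12\,\delta\big)+1.135\,d .
\]
Thus $\delta\le0.97\varepsilon+1.22d$, and
\[
\tfrac12\delta^2\le0.95\varepsilon^2+1.5d^2\le0.95\varepsilon^2+0.22d .
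\]
By \eqref{eq:Hlow}, $H\ge0.05\varepsilon^2$. This proves \eqref{eq:claim}.

\smallskip
\emph{Case 2: two long sides.} Let $h=(l_2+l_3-l_1)/2\ge2a-l_1/2$. By \eqref{eq:heron},
\[
F=\frac{l_1(h+f)}{2D},\qquad4D^2=l_1(4h+l_1)-(l_3-l_2)^2 .
\]
Hence $F^2\ge l_1(h+f)^2/(4h+l_1)$. The derivative of this bound in $h$ has the sign of $4h+2l_1-4f\ge8a-4f>0$. Therefore
\[
F^2\ge\frac{l_1(4a-0.8-l_1/2)^2}{8a-l_1}.
\]
The logarithm of the right side is concave in $l_1\in[1,2a]$, since $l_1<8a-l_1$. It suffices to check the endpoints.

At $l_1=2a$, the value is $(3a-0.8)^2/3\ge(2.2a)^2/3>a^2$. At $l_1=1$, we need
\[
(4a-1.3)^2-a^2(8a-1)>0 .
\]
This cubic is concave on $[1,1.12]$. It equals $0.29$ at $1$ and exceeds $0.12$ at $1.12$. So $F-a$ is bounded below by a positive constant.

\smallskip
\emph{Case 3: three long sides.} Every triangle satisfies $\sum\cot\vartheta_i\ge\sqrt3$, and $f\ge1.2a$. Hence $F\ge\sqrt3f/2>1.03a$.\hfill$\blacksquare$

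\subsection{Proof of Theorem~\ref{thm:unique}}\label{app:unique}
Take $k=k_0=\varphi^3$, so that $a=\sqrt5/2$ and $C=2a$. The points \eqref{eq:mid} differ from $P_n$ by a fixed diagonal map of determinant $1$, so it suffices to treat them. Call a triangle \emph{golden} if all its sides have $|Q|=1$ and $l\le\sqrt5$.

\emph{Step 1: a triangle with score close to $a$ is close to a golden triangle.} Take admissible triangles with $F\to a$. Cases 2 and 3 above have a positive gap, so eventually $l_2\le2a$. We may pass to a subsequence that converges up to translation and stays in one case.

In Case 0, the limit has $D=a$ and $l_3\le2a$. In Case 1, we have $H\ge0$, so \eqref{eq:H} shows that the limit has $D=a$ and $H=0$. Then $l_3=2a$ by \eqref{eq:claim}. In both cases $l_3\le C$, so $\alpha,\beta,\gamma\ge1$. The derivation of \eqref{eq:q} holds for $D=a$ as well. Thus \eqref{eq:five} applies with $4D^2=5$, and it forces $\alpha=\beta=\gamma=1$.

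\emph{Step 2: adjacent golden triangles generate the same lattice.} For a vector $e$ with $|Q(e)|=1$, put
\[
G(e)=\{(ze_x,z'e_y):z\in\mathbb Z[\varphi]\},
\]
where $z'$ is the algebraic conjugate of $z$. Let a golden triangle have the vertices $0$, $e$ and $(z_1e_x,z_2e_y)$. Then
\[
|z_1z_2|=|(1-z_1)(1-z_2)|=1 .
\]
Since $z_1,z_2$ are real, they are the roots of $z^2-3z+1$ or of $z^2\pm z-1$. These polynomials have discriminant $5$. So $1,z_1$ is a basis of $\mathbb Z[\varphi]$, and the sides generate $G(e)$. In particular the lattice is determined by any one side.

Half a square of $\Lambda_*$ is a golden triangle, so $\Lambda_*$ is of this form. The lattices $G(e)$ are related by diagonal maps of determinant $\pm1$. Hence they are all golden lattices.

\emph{Step 3: counting.} Use the periodic set of Lemma~\ref{lem:reduce}(b). By Lemmas~\ref{lem:delaunay} and~\ref{lem:score}, the non-negative numbers $F-a$ sum to $o(n)$ over one cell. Fix a small $\eta_1>0$, and call a triangle \emph{good} if its vertices are within $\eta_1$ of those of a golden triangle. By Step 1, only $o(n)$ triangles per cell are not good.

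The points are at mutual distance at least $1$. Hence all but $o(n)$ agents $p$ are farther than $r+6$ from the boundary of their rectangle and from every vertex of a triangle that is not good. Good triangles have diameter less than $2$. Following segments from such a point $p$, we see that all triangles meeting the open disc of radius $r+2$ about $p$ are good. They form a patch that is connected through sides and contains a bounded number of triangles.

Place $p$ at the origin and let $\eta_1\to0$. Any sequence of such patches has a subsequence converging to a patch of golden triangles. By Step 2, its vertices lie in one golden lattice. Each of its triangles generates that lattice, and so contains no other lattice point. The limit therefore agrees with the lattice on the disc of radius $r+1$. It follows that every such patch is $(r,\eta)$-close to a golden lattice once $\eta_1$ is small enough.\hfill$\blacksquare$

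\subsection{Proof of Theorem~\ref{thm:control}}\label{app:control}
In Steps 1 and 2 the time is fixed. Put $\sigma=\sqrt{s_xs_y}$. Every non-zero vector of the target lattice has $l\ge|Q|\ge\sigma^2$.

\emph{Step 1: the graph joining targets at distance at most $2$ is connected.} Divide the lattice by $\sigma$. It then has determinant $\sqrt5/2$, so by Hermite's bound its shortest vector has $1\le l\le\sqrt{5/3}$. The rows parallel to this vector have squared spacing $5/(4l)$. Hence the squared covering radius is at most $(l+5/(4l))/4<0.57$. Since $\sigma\le1.05$, the target lattice has covering radius less than $\rho=0.8$.

Shrink the footprint by $\rho$ on each side. The remaining rectangle is non-empty and connected. It is covered by those closed discs of radius $\rho$, centered at lattice points, that meet it. Their centers are targets, and they are connected by steps of length at most $2\rho$. Every other target is within $(1+\sqrt2)\rho<2$ of one of them.

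\emph{Step 2: a uniform bound on the Laplacian.} Let $z\in\mathbb R^n$ satisfy $z_1=z_2=0$. Let $E$ be the sum of $((b_T^x)^\top z)^2$ over the triples whose targets have diameter at most $4$. We show that
\begin{equation}\label{eq:coer}
\|z\|^2\le1600n^4E .
\end{equation}
Let $\xi_i$ be the first coordinate of $p_i^*$. An edge $ij$ of the graph has $|Q|\ge1$ and length at most $2$, so $1/4\le|\xi_i-\xi_j|\le2$. Define its slope as $(z_i-z_j)/(\xi_i-\xi_j)$.

Consider two edges $ih$ and $jh$, and put $u=\xi_i-\xi_h$ and $u'=\xi_j-\xi_h$. The difference of their slopes is a linear form in $z$ with coefficients $1/u$, $-1/u'$ and $1/u'-1/u$. This coefficient vector is parallel to $b^x_{\{i,j,h\}}$, and its norm is at most $\sqrt{96}<10$.

Take a spanning tree. Any two of its edges lie on a simple path. By the Cauchy--Schwarz inequality, their slopes differ by at most $10\sqrt{nE}$. If $\nu$ is the slope of one tree edge, summing along the tree from agent $1$ gives
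\[
|z_i-\nu(\xi_i-\xi_1)|\le20n\sqrt{nE}\quad\text{for all }i.
\]
Taking $i=2$ bounds $|\nu(\xi_2-\xi_1)|$ by the same quantity. The leaders are at opposite corners, so $|\xi_i-\xi_1|\le|\xi_2-\xi_1|$. Hence $|z_i|\le40n\sqrt{nE}$, which gives \eqref{eq:coer}. The same bound holds for $b_T^y$.

\emph{Step 3: tracking.} The right side of \eqref{eq:law} is locally Lipschitz. Each $b_T$ annihilates the corresponding target coordinates, and the leader errors vanish. While $\|\zeta\|<1/4$, all triples used in Step 2 have $d_T\le4.5$, and hence $\omega_T=1$. The other weights are non-negative. By \eqref{eq:coer},
\[
\tfrac12\tfrac{d}{dt}\|\zeta\|^2\le-\lambda\|\zeta\|^2+\|\zeta\|\,\|\dot p^*\| .
\]
The comparison lemma gives \eqref{eq:iss} on this time interval. Since $\eta<1/4$, the interval is all of $[0,\infty)$. Any two agents stay at distance at least $\sigma-2\eta\ge1$.

\emph{Step 4: area.} Map the nominal rectangle to a square by a diagonal matrix of determinant $1$. As in Step 1, the Voronoi cells of the resulting lattice have radius less than $1$, and their area is $\sqrt5/2$. Thus $n\sqrt5/2=XY+O(\sqrt{XY})$. The footprint has area $\sigma^2XY$, which gives the stated limit.\hfill$\blacksquare$

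\end{document}
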